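# Compatibility of Max and Sum Objectives for Large Committees

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider choosing a committee of $k$ facilities in an arbitrary metric space. Each client pays either the sum or the maximum of its distances to the committee, and these costs are combined by a sum or a maximum. Han and Anshelevich proved that one committee always approximates all four resulting objectives within a factor of 3, and improved this for several pairs. We ask what factor is possible for a whole set of these objectives, and how it behaves as the committee grows. For all four objectives, the best factor is $3-(3+o(1))\sqrt{\ln k/k}$ as $k\to\infty$, and the same holds for Sum-Max and Max-Sum alone. We also determine the limiting factor for every triple of objectives and for three further pairs. In the limit, one triple is strictly less compatible than each of its pairs.

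## 1 Introduction

In metric committee selection, we are given a finite set of clients $\mathcal C$ and a finite set of facilities $\mathcal F$ in a metric space with distance $d$. Several clients or facilities may share a location. A *committee* is a set of $k$ facilities. When the facilities provide different services, or when voters care about every elected member, a client's cost depends on all $k$ of them. Han and Anshelevich [1] studied four objectives for this setting. We write them with averages in place of sums, which changes no approximation ratio. The symbol $\mathbb E$ denotes a uniform average, and $i,j$ range over clients.

**Definition 1.1.** For a committee $A$, the objectives Sum-Sum, Sum-Max, Max-Sum and Max-Max are
$$\mathrm{SS}(A)=\mathbb E_i\,\mathbb E_{a\in A}\,d(i,a),\qquad \mathrm{SM}(A)=\mathbb E_i\max_{a\in A}d(i,a),$$
$$\mathrm{MS}(A)=\max_i\mathbb E_{a\in A}\,d(i,a),\qquad \mathrm{MM}(A)=\max_i\max_{a\in A}d(i,a).$$

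When $k=1$, one facility is always within $1+\sqrt2$ of optimal for all four [2]. For general $k$ the best known factor is 3 [1]. Larger committees leave more room for compromise, since the seats can be divided among different optimal solutions, and [1] shows that this helps for Sum-Sum and Max-Sum. Does it also help when three or four objectives must be satisfied at once?

**Definition 1.2.** For a set $\mathcal S$ of objectives, $\alpha_k(\mathcal S)$ is the least $\alpha$ such that every instance has a committee of size $k$ within a factor $\alpha$ of optimal for each objective in $\mathcal S$.

### 1.1 Our Contributions

The table summarizes our results. They concern the existence of good committees, not their efficient computation.

| Objectives | Range given in [1] | $\lim_{k\to\infty}\alpha_k$ | Section |
|---|---|---|---|
| any set containing SM and MS | $[1+\sqrt2,\,3]$ | $3$ | 3 |
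| SS, SM | $[\sqrt2,\,\min(\sqrt k,3)]$ | $(4\sqrt{11}-1)/7\approx1.752$ | 4.1 |
| MS, MM | $[\sqrt2,\,2]$ | $\sqrt3$ | 4.2 |
| SS, MM, with or without MS | $[1+\sqrt2,\,3]$ | $1+\sqrt2$ | 5.1 |
| SS, SM, MM | $[1+\sqrt2,\,3]$ | real root of $\alpha^2(\alpha-2)=3$, $\approx2.486$ | 5.2 |

In the last four rows, the limit is also an upper bound for every $k$. Only two sets with more than one objective are missing. For $\{\mathrm{SM},\mathrm{MM}\}$ the value $1+\sqrt2$ is known [1]. We do not study $\{\mathrm{SS},\mathrm{MS}\}$.

**All four objectives.** Our main result is that every $\mathcal S$ containing Sum-Max and Max-Sum satisfies
$$\alpha_k(\mathcal S)=3-(3+o(1))\sqrt{\frac{\ln k}{k}}\qquad(k\to\infty).$$
So the factor 3 can be beaten for each large $k$, but by no constant margin. Dividing the seats does little here: Max-Sum responds to the *fraction* of seats taken from a solution, while a vanishing fraction of seats can spoil Sum-Max.

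**Pairs.** Two objectives that combine the clients in the same way are always compatible within a factor below 2. For Max-Sum and Max-Max we find the exact value $\sqrt{3k/(k+2)}$ for every $k\ge14$.

**Triples.** Adding Max-Sum to the pair $\{\mathrm{SS},\mathrm{MM}\}$ costs nothing in the worst case, for any $k$. For large $k$, adding Sum-Max instead gives a triple that is harder than all three of its pairs.

### 1.2 Related Work

The closest work is [1]. From it we take the model, the averaged triangle inequalities of Lemma 2.1, the idea of combining parts of two optimal committees, and the idea of exchanging a distant member of the Max-Sum optimum. Han, Jerrett and Anshelevich [2] study more than two objectives at once, but for a single facility and the $l$-centrum family.

Gruszecki and Anshelevich [3] study strategyproof mechanisms when some clients have max costs and others have sum costs. Their results show that the Sum-Sum optimum is a $(3-2/k)$-approximation for Sum-Max. Together with [1], this gives $\min(\sqrt k,\,3-2/k)$ for that pair, which we improve for all $k\ge4$. Lotfi and Voudouris [4] give simultaneous guarantees for truthful mechanisms with two facilities on a line. If each client uses only its nearest facility, no constant simultaneous guarantee for sum and max exists [5].

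Encoding a set system by distances 1 and 3, as our lower bounds do, is a standard device in hardness proofs for facility location; see, for example, [6].

## 2 Combining Committees and Constructing Instances

Let $u,v,w,z$ be the optimal values of SS, SM, MS, MM, attained by $O_{\Sigma\Sigma},O_{\Sigma M},O_{M\Sigma},O_{MM}$ respectively. Then $u\le v\le z$ and $u\le w\le z$. We assume $u>0$, since otherwise $O_{\Sigma\Sigma}$ is optimal for everything. Define
$$s(a)=\mathbb E_i\,d(i,a),\quad s^*(A)=\max_{a\in A}s(a),\quad e(i)=\mathbb E_j\,d(i,j),\quad \rho=\mathbb E_i\,e(i).$$

**Lemma 2.1.** *For all clients $i,j$, facilities $a$ and committees $A$:*

1. *$d(i,j)\le2w$, $\rho\le2s(a)$ and $\rho\le 2u$.*
2. *$|e(i)-s(a)|\le d(i,a)\le e(i)+s(a)$.*
3. *$\mathrm{SM}(A)\le\rho+s^*(A)$, $\ \mathrm{MS}(A)\le2w+\mathrm{SS}(A)$ and $\mathrm{MM}(A)\le2w+s^*(A)$.*
4. *$s^*(O_{\Sigma\Sigma})\le s^*(O_{\Sigma M})\le v$.*

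*Proof.* For part 1, average $d(i,j)\le d(i,a)+d(j,a)$ over $a\in O_{M\Sigma}$, or over $i,j$ and then over $a\in O_{\Sigma\Sigma}$. For part 2, average the triangle inequalities on $i,j,a$ over $j$. Part 3 follows from parts 1 and 2. Part 4 holds because $O_{\Sigma\Sigma}$ consists of $k$ facilities with the smallest values of $s$, and $s^*(A)\le\mathrm{SM}(A)$. ∎

For a set $B$ of at most $k$ facilities and a committee $O$, let $B\oplus O$ be any committee formed by adding $k-|B|$ members of $O\setminus B$ to $B$. Let $B_t=\{a\in O_{\Sigma\Sigma}:s(a)\le t\}$.

**Lemma 2.2.** *If $\alpha\ge1$ and $s^*(O)\le\alpha t$, then $\mathrm{SS}(B_t\oplus O)\le\alpha u$.*

*Proof.* Each member of $O_{\Sigma\Sigma}$ outside $B_t$ has $s>t$, and its replacement has $s\le\alpha t$. ∎

**Corollary 2.2.1.** *Scale so that $z=1$, and let $t=\sqrt2-1$. Then $B_t\oplus O_{MM}$ is a $(1+\sqrt2)$-approximation for SS and MM.*

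*Proof.* Lemma 2.2 gives the bound for SS. By Lemma 2.1, each member of $B_t$ is within $2+t$ of every client. ∎

We describe lower-bound instances by tables of positive client–facility distances. Such a table extends to a metric whenever
$$d(i,a)\le d(i,b)+d(j,b)+d(j,a)\qquad\text{for all } i\ne j,\ a\ne b.\tag{1}$$
Indeed, (1) shortens any client–facility path to a single edge, so the shortest-path metric agrees with the table. If all entries are at least $\sigma$, only entries above $3\sigma$ need checking.

Throughout, $\eta=\sqrt{\ln k/k}$. Asymptotic notation refers to $k\to\infty$ and is uniform over instances.

Let $X$ be a set of $k$ or $k-1$ facilities, and let $m=\lceil\eta k/2\rceil$. The *subset clients of scale $\sigma$* consist of $k$ clients for each $m$-subset $S\subseteq X$. These clients are at distance $3\sigma$ from the members of $S$ and $\sigma$ from the rest of $X$.

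**Lemma 2.3.** *Each subset client has average distance $\sigma(1+\eta+O(1/k))$ to $X$. If $T\subseteq X$ and $|T|\ge\eta k$, then all but at most a $k^{-1/2}$ fraction of the subset clients are at distance $3\sigma$ from some member of $T$.*

*Proof.* The average is $\sigma(1+2m/|X|)$. A random $m$-subset misses $T$ with probability at most $(1-\eta)^m\le e^{-\eta^2k/2}=k^{-1/2}$. ∎

## 3 Compatibility of All Four Objectives

### 3.1 The Upper Bound

Fix $c\in(0,3)$ and put $\delta=c\eta$. A committee *fails* an objective if its ratio for that objective is at least $3-\delta$. In this subsection $k$ is sufficiently large, and we assume for contradiction an instance in which **every committee fails some objective**. Scale so that $w=1$, and write $P=O_{M\Sigma}$ and $Q=O_{\Sigma M}$.

We first show that such an instance is very rigid.

**Lemma 3.1.** *We have $u=1+O(\eta)$, $v=1+O(\eta)$ and $\rho=2-O(\eta)$. No committee with $s^*(A)\le v+0.01$ fails MM.*

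*Proof.* If $\min(v,w)\ge0.9z$, the committee of Corollary 2.2.1 has all four ratios at most $(1+\sqrt2)/0.9<2.7$. So $\min(v,w)<0.9z$, and hence $2w+v\le2.9z$. By Lemma 2.1, $s^*(A)\le v+0.01$ implies $\mathrm{MM}(A)\le2.91z$.

It follows that $O_{\Sigma\Sigma}$ fails MS or SM. If it fails MS, then $3-\delta\le2+u$. If it fails SM, then $(3-\delta)v\le2u+v$, so $u\ge(1-\delta/2)v$. In that case $Q$ can only fail MS, which gives $3-\delta\le2+v$. Either way, $1-6\eta\le u\le1$.

Let $A=\{a\in P:s(a)\le v+60\eta\}\oplus Q$. Each replaced member of $P$ lowers SS by at least $60\eta/k$. Since $\mathrm{SS}(P)\le1$, at most $k/10$ members are replaced. By Lemma 2.1, each replacement raises the total distance of client $i$ by at most $2e(i)\le4$. Thus $\mathrm{MS}(A)\le1.4$ and $\mathrm{SS}(A)\le1$, so $A$ must fail SM:
$$(3-\delta)v\le\rho+v+60\eta.$$
Together with $\rho\le2$ and $v\ge u\ge1-6\eta$, this gives the remaining claims. ∎

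Next we set aside a few exceptional clients and facilities. Put $\gamma=1/\ln k$, $\theta=\eta/\gamma^2$ and $r(i)=\max_{b\in Q}d(i,b)$. Note that $\theta\le\gamma$ and $v\le1+\theta$. Define
$$\mathcal C_0=\{i:e(i)\ge2-\gamma,\ r(i)\le5/2\},\qquad P_0=\{a\in P:s(a)\le1+\theta\}.$$

The following three quantities are nonnegative and have mean $O(\eta)$:

- $2-e(i)$, over clients;
- $r(i)+r(j)-d(i,j)$, over pairs of clients; it exceeds $1/2$ whenever $r(i)>5/2$;
- $s(a)-\rho/2$, over $a\in P$; it exceeds $\theta$ outside $P_0$.

By Markov's inequality, the fraction $\kappa$ of clients outside $\mathcal C_0$ is $O(\eta/\gamma)$, so $\kappa\le\gamma$. Likewise $|P\setminus P_0|=O(\gamma^2k)$.

Call $(i,a)\in\mathcal C_0\times P_0$ a *far pair* if $d(i,a)\ge3-\gamma$. Let $\chi(i,a)$ be 1 on far pairs and 0 on all other pairs. For $a\in P_0\cup Q$, Lemma 2.1 gives
$$d(i,a)\le3+\theta\ \text{ for all }i,\qquad d(i,a)\ge1-2\gamma+2\chi(i,a)\ \text{ for }i\in\mathcal C_0.\tag{2}$$

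Each far pair leaves a slack of almost 2 in the triangle inequalities that pass through it. To record this, set
$$\lambda=2-10\gamma,\quad \varepsilon_a=\mathbb E_i\,\chi(i,a),\quad \varepsilon=\mathbb E_{a\in P}\,\varepsilon_a,\quad x(a)=s(a)-\lambda\varepsilon_a.$$
Then $\mathbb E_{a\in P}\,x(a)\le1-\lambda\varepsilon$.

**Lemma 3.2.**

1. *$x(a)\ge\rho/2$ for $a\in P$. In particular, $\varepsilon=O(\eta)$.*
2. *$d(a,b)\le x(a)+v$ for $a\in P$ and $b\in Q$.*
3. *$d(i,a)\le d(i,b)-\lambda\chi(i,b)+x(b)+x(a)$ for $i\in\mathcal C_0$ and $a,b\in P_0$.*

*Proof.* If $a\notin P_0$, then $x(a)=s(a)$, and parts 1 and 2 follow from Lemma 2.1 and $d(a,b)\le s(a)+s(b)$. So let $a\in P_0$.

For part 1, consider the nonnegative quantity $d(i,a)+d(j,a)-d(i,j)$. For $i,j\in\mathcal C_0$, it is at least $2N-4\gamma$ by (2), where $N=\chi(i,a)+\chi(j,a)$. Since $N$ is a nonnegative integer, the quantity is at least $(2-4\gamma)N$. Averaging over all $i,j$ gives
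$$2s(a)-\rho\ge2(2-4\gamma)(1-\kappa)\varepsilon_a\ge2\lambda\varepsilon_a.$$
Averaging $x(a)\ge\rho/2$ over $P$ then gives $\lambda\varepsilon\le1-\rho/2=O(\eta)$.

For part 2, note that $d(a,b)\le s(a)+s(b)\le2+2\gamma$. By (2), the nonnegative quantity $d(j,a)+d(j,b)-d(a,b)$ is at least $2-6\gamma\ge\lambda$ whenever $(j,a)$ is far. Average over $j$.

For part 3, consider the nonnegative quantity $d(i,b)+d(j,b)+d(j,a)-d(i,a)$. For $j\in\mathcal C_0$, it is at least $2N-7\gamma$, and hence at least $(2-7\gamma)N$, where now $N=\chi(i,b)+\chi(j,b)+\chi(j,a)$. Its average over $j$ is therefore at least
$$(2-7\gamma)\big((1-\kappa)\chi(i,b)+\varepsilon_b+\varepsilon_a\big)\ge\lambda\big(\chi(i,b)+\varepsilon_b+\varepsilon_a\big).\qquad∎$$

**Lemma 3.3.** *For $T\subseteq P_0$, the committee $T\oplus Q$ fails neither SS nor MM, and*
$$\mathrm{MS}(T\oplus Q)\le2+v-\lambda\varepsilon-\lambda|T|/k.$$

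*Proof.* The first claim follows from $s^*(T\oplus Q)\le1+\theta$ and Lemma 3.1. Match the members of $P\setminus T$ with the members added from $Q$. By part 2 of Lemma 3.2,
$$\mathrm{MS}(T\oplus Q)\le1+\frac1k\sum_{a\in P\setminus T}(x(a)+v).$$
The sum over all of $P$ is at most $k(1-\lambda\varepsilon+v)$. Each omitted term is at least $\rho/2+v\ge\lambda$. ∎

We now try two choices of $T$. A large one is useful when far pairs are common, and a small random one is useful when they are rare.

**Theorem 3.4.** *For every $c\in(0,3)$ and all sufficiently large $k$, every instance has a committee that is a $\big(3-c\sqrt{\ln k/k}\big)$-approximation for all four objectives.*

*Proof.* We derive a contradiction from the assumption above.

*A large set.* Let $L=1-\lambda\varepsilon+\gamma\eta$ and $T_1=\{a\in P_0:x(a)\le L\}$. On $P$, the quantity $x(a)-\rho/2$ is nonnegative with mean at most $\mu=1-\lambda\varepsilon-\rho/2=O(\eta)$. By Markov's inequality, $x(a)\le L$ on at least a fraction $\gamma\eta/(\mu+\gamma\eta)=\Omega(\gamma)$ of $P$. Removing $P\setminus P_0$ leaves $|T_1|=\Omega(\gamma k)$. Since $\eta=o(\gamma)$, Lemma 3.3 shows that $T_1\oplus Q$ does not fail MS. So it fails SM.

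Fix $b\in T_1$ and let $g(i)=d(i,b)-\lambda\chi(i,b)+2L$. Then $\mathbb E_i\,g(i)=x(b)+2L\le3L$.

- A client $i\in\mathcal C_0$ is within $g(i)$ of all of $T_1$, by part 3 of Lemma 3.2. It is also within $g(i)$ of all of $Q$, since $g(i)\ge3-o(1)>r(i)$ by (2).
- Any other client satisfies $d(i,a)\le d(i,b)+s(b)+s(a)\le g(i)+O(\theta)$ for all $a\in T_1\cup Q$.

Therefore $(3-\delta)v\le3L+O(\kappa\theta)=3-6\varepsilon+o(\eta)$, which gives
$$\delta\ge3(v-1)+6\varepsilon-o(\eta).\tag{3}$$

*A small set.* Fix $\beta\in(0,1)$ with $3\sqrt\beta>c$. Put $\varepsilon'=\varepsilon+\gamma\eta$ and $\ell=\lfloor\beta\ln k/(2\varepsilon')\rfloor$. Then $\varepsilon'=o(1)$ and $\ell\le\eta k/(2\gamma)=o(k)$.

The average client belongs to $\varepsilon k$ far pairs. By Markov's inequality, at least a fraction $\gamma/(1+\gamma)-\kappa\ge\gamma/2$ of the clients lie in $\mathcal C_0$ and belong to at most $(1+\gamma)\varepsilon'k$ far pairs. A random $\ell$-subset of $P_0$ forms no far pair with such a client with probability at least
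$$\left(1-\frac{(1+\gamma)\varepsilon'k}{|P_0|-\ell}\right)^{\ell}=e^{-(1+o(1))\varepsilon'\ell}\ge k^{-\beta/2-o(1)}.$$

Hence there is an $\ell$-subset $T_2$ such that at least a $k^{-\beta/2-o(1)}$ fraction of the clients are within $3-\gamma$ of all of $T_2\cup Q$. By (2),
$$\mathrm{SM}(T_2\oplus Q)\le3+\theta-k^{-\beta/2-o(1)}.$$
Both $\theta$ and $\eta$ are $k^{-1/2+o(1)}$, so this is less than $(3-\delta)v=3+O(\eta)$. Thus $T_2\oplus Q$ fails MS, and Lemma 3.3 gives
$$\delta\ge-(v-1)+\lambda\varepsilon+\lambda\ell/k.\tag{4}$$

*Combining the two.* Adding three times (4) to (3) eliminates $v$. By the arithmetic–geometric mean inequality,
$$4c\eta\ge12\varepsilon'+\frac{3\lambda\beta\eta^2}{2\varepsilon'}-o(\eta)\ge\big(12\sqrt\beta-o(1)\big)\eta.$$
This contradicts $3\sqrt\beta>c$. ∎

### 3.2 The Lower Bound

Two of the four objectives are enough to match this bound.

**Theorem 3.5.** $\alpha_k(\{\mathrm{SM},\mathrm{MS}\})\ge3-(3+o(1))\sqrt{\ln k/k}$.

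*Proof.* Take two sets $X,Y$ of $k$ facilities each, and the subset clients of scale 1 on $X$. Place these clients at distance $1+\eta$ from all of $Y$. Let $w_0=1+2m/k$, and add one extra client at distance $w_0$ from all of $X$ and $w_0+2+\eta$ from all of $Y$.

Only the last entries exceed 3. For them, (1) is immediate when $b\in Y$. When $b\in X$, its right side is at least $w_0+1+(1+\eta)$.

The committees $X$ and $Y$ show that $w\le w_0=1+\eta+O(1/k)$ and $v\le1+\eta+O(1/k)$. By Lemma 2.3, a committee with at least $\eta k$ members of $X$ has SM ratio at least
$$\frac{3-O(k^{-1/2})}{1+\eta+O(1/k)}=3-3\eta-o(\eta).$$
For any other committee, the extra client has average distance at least $w_0+(1-\eta)(2+\eta)$. The MS ratio is then at least $1+(1-\eta)(2+\eta)/w_0=3-3\eta-o(\eta)$. ∎

**Corollary 3.5.1.** *If $\{\mathrm{SM},\mathrm{MS}\}\subseteq\mathcal S\subseteq\{\mathrm{SS},\mathrm{SM},\mathrm{MS},\mathrm{MM}\}$, then $\alpha_k(\mathcal S)=3-(3+o(1))\sqrt{\ln k/k}$.*

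## 4 Tight Bounds for Pairs of Objectives

### 4.1 Sum-Sum and Sum-Max

Lemma 2.2 controls the Sum-Sum cost of $B_t\oplus O$. To control its Sum-Max cost, we split the clients according to where their farthest facility lies.

Let $r(i)=\max_{b\in O}d(i,b)$. Let $U$ be the set of clients whose farthest facility $a_i$ in $B_t$ satisfies $d(i,a_i)>r(i)$, and let $W$ contain the others. Their fractions are $p$ and $q=1-p$. If $U$ is empty, as it is when $B_t$ is empty, then $\mathrm{SM}(B_t\oplus O)\le\mathrm{SM}(O)$. Otherwise define
$$f(j)=\mathbb E_{i\in U}\,d(j,a_i),\qquad h=\min_jf(j),\qquad g=\mathbb E_{i\in U}\,d(i,a_i).$$
Subscripts $U$ and $W$ denote averages over these sets, and terms with a factor $q$ vanish if $W$ is empty. We have $\mathrm{SM}(B_t\oplus O)\le pg+qr_W$.

**Lemma 4.1.** *We have $pf_U+qf_W\le t$, and $d(i,j)\le f(i)+f(j)$ for all $i,j$. Moreover,*
$$g\le\mathbb E_{i\in U}\,d(i,j)+f(j)\quad\text{for every client } j,\tag{5}$$
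*and $g\le f_U+2h$.*

*Proof.* The function $f$ is an average of distances to facilities with $s\le t$, which gives the first two claims. Averaging $d(i,a_i)\le d(i,j)+d(j,a_i)$ over $i\in U$ gives (5). For the last claim, choose $j$ in (5) with $f(j)=h$. ∎

**Theorem 4.2.** *For every $k$, $\ \alpha_k(\{\mathrm{SS},\mathrm{SM}\})\le(4\sqrt{11}-1)/7$.*

*Proof.* Scale so that $v=1$, and let $t=(1+4\sqrt{11})/25$. Then $1/t$ is the claimed factor, and $25t^2-2t=7$, that is,
$$3t+\frac{(1-t)^2}{8t}=\frac1t.\tag{6}$$
Take $A=B_t\oplus O_{\Sigma M}$. Its SS ratio is at most $1/t$ by Lemma 2.2. For SM we may assume $U\neq\emptyset$. Note that $pr_U+qr_W=1$.

First suppose $p\le q$. Averaging (5) over $j\in U$, with $d(i,j)\le r(i)+r(j)$, gives $g\le f_U+2r_U$. Together with $g\le f_U+2h$, this gives $g\le f_U+h+r_U$. Since $ph\le qf_W$,
$$\mathrm{SM}(A)\le1+pf_U+ph\le1+t<1/t.$$

Now suppose $p>q$. If $W\ne\emptyset$, then $r(j)\le r(i)+d(i,j)$ gives $r_W-r_U\le f_U+f_W$, and hence $r_W\le1+p(f_U+f_W)$. Therefore
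$$\begin{aligned}
\mathrm{SM}(A)&\le p(f_U+2h)+q+pq(f_U+f_W)\\
&=q+p(3+2q)h+(1+q)\,p(f_U-h)+p\,q(f_W-h)\\
&\le q+p(3+2q)h+(1+q)(t-h).
\end{aligned}$$
As $h\le t$ and $p(3+2q)\ge1+q$, this is at most
$$q+p(3+2q)t=3t+(1-t)q-2tq^2.$$
The maximum of this quadratic in $q$ is $1/t$, by (6). ∎

**Theorem 4.3.** $\alpha_k(\{\mathrm{SS},\mathrm{SM}\})\ge(4\sqrt{11}-1)/7-o(1)$.

*Proof.* Keep the same $t$, and put $q=(1-t)/(4t)$, $r_0=(1+t)/2$ and $r_1=r_0+2t$. Then $qr_1+(1-q)r_0=1$.

Take a set $X$ of $k-1$ facilities with its subset clients of scale $t$, and a set $Y$ of $k$ facilities. Among the $k$ clients of each subset, $\lfloor qk\rfloor$ are at distance $r_1$ from all of $Y$, and the rest are at distance $r_0$. All entries are at least $t$. Only $r_1$ exceeds $3t$, and (1) holds because $r_1=t+t+r_0$.

We have $u\le t+o(1)$ and $v\le1$. A committee with fewer than $\eta k$ members of $X$ has SS cost at least $1-o(1)$. Any other committee still contains a member of $Y$. By Lemma 2.3 and (6), its SM cost is at least
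$$qr_1+3t(1-q)-o(1)=1/t-o(1).\qquad∎$$

### 4.2 Max-Sum and Max-Max

Here we show that either $O_{MM}$ is good enough, or $O_{M\Sigma}$ has so few distant members that all of them can be replaced. Let $\varphi=(1+\sqrt5)/2$.

**Theorem 4.4.** *For $k\ge4$, $\ \alpha_k(\{\mathrm{MS},\mathrm{MM}\})\le\max\big(\varphi,\sqrt{3k/(k+2)}\big)$.*

*Proof.* Let $\alpha$ be the claimed factor, and scale so that $z=1$. If $w\ge1/\alpha$, choose $O_{MM}$. So assume $w<1/\alpha$.

Let $F$ consist of those $a\in P=O_{M\Sigma}$ for which some client $j_a$ has $d(j_a,a)>\alpha$, and put $\ell=|F|$. We claim that $\ell\alpha\le kw$. This suffices, because $(P\setminus F)\oplus O_{MM}$ then has MM cost at most $\alpha$, and MS cost at most $w+\ell/k\le(1+1/\alpha)w\le\alpha w$.

The claim is immediate for $\ell\le1$. For $\ell\ge2$, define three averages:

- $D>\alpha$ is the average of $d(j_a,a)$ over $a\in F$;
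- $x$ is the average of $d(j_a,b)$ over distinct $a,b\in F$;
- $y$ is the average of $d(j_a,b)$ over $a\in F$ and $b\in P\setminus F$, with $y=D$ if $F=P$.

Since $\mathrm{MS}(P)=w$,
$$kw\ge D+(\ell-1)x+(k-\ell)y.$$
Consider the inequality $d(j_a,a)\le d(j_a,b)+d(j_{a'},b)+d(j_{a'},a)$ for distinct $a,a'\in F$. Averaging over these and over $b\in P\setminus F$ gives $D\le x+2y$, which also holds if $F=P$. If $\ell\ge3$, using $b\in F\setminus\{a,a'\}$ instead gives $D\le3x$.

Suppose $2(\ell-1)>k-\ell$. Then $\ell\ge3$, since $k\ge4$, and
$$kw\ge D+\Big(\ell-1-\frac{k-\ell}2\Big)x+\frac{k-\ell}2(x+2y)\ge\frac{k+2}3D>\frac k\alpha,$$
a contradiction. So $2(\ell-1)\le k-\ell$, and $kw\ge D+(\ell-1)(x+2y)\ge\ell\alpha$. ∎

**Theorem 4.5.** *For every $k$, $\ \alpha_k(\{\mathrm{MS},\mathrm{MM}\})\ge\sqrt{3k/(k+2)}$.*

*Proof.* Take $k$ clients and two sets $X,Y$ of $k$ facilities each. Client $i$ is at distance 3 from the $i$th member of $X$, at distance 1 from the other members, and at distance $y=\sqrt{3(k+2)/k}$ from all of $Y$. All entries lie in $[1,3]$, so (1) holds. A committee meeting $X$ has MM ratio at least $3/y$, and $Y$ has MS ratio at least $yk/(k+2)$. Both equal the claimed bound. ∎

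The two bounds coincide for $k\ge14$. With the bound $\sqrt k$ of [1, Section 4.3] for $k\le3$, the factor $\sqrt3$ holds for every $k$.

## 5 Tight Bounds for Triples of Objectives

Corollary 3.5.1 covers two of the four triples. We now treat the other two.

### 5.1 Sum-Sum, Max-Sum and Max-Max

**Theorem 5.1.** *For every $k$, $\ \alpha_k(\{\mathrm{SS},\mathrm{MM}\})=\alpha_k(\{\mathrm{SS},\mathrm{MS},\mathrm{MM}\})=1+\sqrt2$.*

*Proof.* Let $\alpha=1+\sqrt2$ and $t=\sqrt2-1$, and scale so that $z=1$. For $k=1$ we have $\mathrm{MS}=\mathrm{MM}$, and Corollary 2.2.1 gives the upper bound. Let $k\ge2$.

Suppose $w\le1/\sqrt2$. A facility farther than $\alpha$ from one client is farther than $\alpha-2w\ge1$ from every client. Exchanging it for an unused member of $O_{MM}$ strictly helps everyone, so it lies in neither $O_{\Sigma\Sigma}$ nor $O_{M\Sigma}$. Both of these committees therefore have MM cost at most $\alpha$. As in [1], the first has MS ratio at most $2+u/w$ and the second has SS ratio at most $w/u$. One of these numbers is at most $\alpha$.

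Suppose $w>1/\sqrt2$. For any $B\subseteq B_t$, the committee $A=B\oplus O_{MM}$ has MM cost at most $\alpha$. Each $a\in B$ is within $2w+s(a)$ of every client, and the other members are within $1\le2w$. So $\mathrm{MS}(A)\le2w+u$. If $|B|\le2k/3$, then also
$$\mathrm{MS}(A)\le\tfrac23(2w+t)+\tfrac13\le\alpha w.$$
By Lemma 2.2, the choice $B=B_t$ thus works if $u\le tw$ or $|B_t|\le2k/3$. Otherwise, let $B$ be the $\lceil k/2\rceil\le2k/3$ members of $B_t$ with the smallest $s$. Their average $s$ is at most $u\le1$, so $\mathrm{SS}(A)\le(1+u)/2$. This is at most $\alpha u$, because $u>t/\sqrt2>1/(2\alpha-1)$.

For the lower bound we use the instance of [1, Section 4.2]. On a line, place one client at 0, $n-1$ clients at 2, and $k$ facilities at each of 1 and $1+\sqrt2$. A committee using the second location has MM ratio at least $\alpha$. The remaining committee has SS ratio tending to $\alpha$ as $n\to\infty$. ∎

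### 5.2 Sum-Sum, Sum-Max and Max-Max

Let $\alpha^*\approx2.486$ be the real root of $\alpha^2(\alpha-2)=3$, and let $t=1/\alpha^*$. Note that $2/5<t<1/2$ and $2+t<\alpha^*$.

**Theorem 5.2.** *For every $k$, $\ \alpha_k(\{\mathrm{SS},\mathrm{SM},\mathrm{MM}\})\le\alpha^*$.*

*Proof.* Scale so that $z=1$. The committee of Theorem 4.2 has $s^*\le v$, so its MM cost is at most $2+v$. It therefore works if $v\le\alpha^*-2$.

Otherwise, take $A=B_t\oplus O_{MM}$. Its SS ratio is at most $\alpha^*$ by Lemma 2.2, and its MM cost is at most $2+t$. Since $3t=\alpha^*(\alpha^*-2)<\alpha^*v$, it remains to show that $\mathrm{SM}(A)\le3t$.

Use the notation of Section 4.1 with $O=O_{MM}$, so that $r\le1$. If $U$ is empty we are done. Otherwise $\mathrm{SM}(A)-1\le p(g-1)$. Put $D=f_U-h$. Lemma 4.1, together with $d(i,j)\le2$ in (5), gives
$$pD\le t-h,\qquad g-1\le D+3h-1,\qquad g-1\le1+h.$$
If $h\ge1/3$, then $p(g-1)\le t+2h-1\le3t-1$. If $h<1/3$, average the last two bounds with weights $\frac{1+h}{2-2h}$ and $\frac{1-3h}{2-2h}$. This gives $g-1\le D\frac{1+h}{2-2h}$, and so
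$$p(g-1)\le\frac{(t-h)(1+h)}{2(1-h)}\le\frac t2\le3t-1.$$
The last two steps use $t\le1/2$ and $t\ge2/5$, respectively. ∎

**Theorem 5.3.** $\alpha_k(\{\mathrm{SS},\mathrm{SM},\mathrm{MM}\})\ge\alpha^*-o(1)$.

*Proof.* Take three sets $X,Y,Z$ of $k$ facilities each, and the subset clients of scale $t$ on $X$. Place these clients at distance $\alpha^*-2$ from all of $Y$ and 1 from all of $Z$. Add an extra client $i$ at distances $2$, $\alpha^*$ and $1$ from $X$, $Y$ and $Z$, respectively.

All entries are at least $t$, and only those from $i$ to $X\cup Y$ exceed $3t$. These satisfy (1), because $d(i,b)+d(j,b)\ge2$ for every facility $b$ and every subset client $j$.

We have $u\le t+o(1)$, $v\le\alpha^*-2+o(1)$ and $z\le1$. There are three kinds of committee:

- One that meets $Y$ has MM ratio at least $\alpha^*$.
- One with at least $\eta k$ members of $X$ has SM ratio at least $3t/(\alpha^*-2)-o(1)=\alpha^*-o(1)$, by Lemma 2.3.
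- Any other has at least $(1-\eta)k$ members of $Z$, and so has SS ratio at least $1/t-o(1)=\alpha^*-o(1)$. ∎

Each pair in this triple is compatible within $1+\sqrt2<\alpha^*$, by Theorem 4.2, Theorem 5.1 and [1, Section 4.2].

## 6 Conclusion

The factor 3 of [1] is the best constant that works for all four objectives and all committee sizes. The obstruction is the pair Sum-Max and Max-Sum: every set that omits one of them is compatible within $2.486$, for every $k$. The last triple also shows that the compatibility of a set can be worse than that of all its pairs.

Most exact values for small $k$ remain open. Our new lower bounds use general metrics, so the constants may be smaller on a line or in Euclidean space. Finally, several of our committees are built from optimal solutions for Sum-Max or Max-Sum, and we do not know whether the same factors can be reached in polynomial time.
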